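# One practicable robust counterpart for every feasible set: Optimal guarantees and the role of the budget

Claude

*Autonomous unpublished manuscript*

**Abstract:** The practicable robust counterpart (PRC) of Delage, Gianoli and Sansò replaces a robust problem with $n$ decomposable cost terms by a model built from a nominal curve and an upper curve for each term. We ask how well one such model can perform on all convex feasible sets at once. We consider continuous nonnegative convex costs on bounded intervals, with arbitrary dependence on the uncertainty. Models keep the nominal curves, their upper curves vanish wherever the cost is surely zero, and an arbitrarily small additive error is allowed. With the pointwise worst cases as upper curves, the best worst-case approximation factor is $\Theta(n)$. With redesigned convex curves it is $\Theta(\sqrt{n\log n})$. A budgeted set attains this order, and no other set of weights improves on it. The dependence on the budget $\Gamma$ is not monotone. Both $\Gamma\approx\sqrt{n\log n}$ and $\Gamma=n$ are optimal, while for fixed $1/2<\gamma<1$ the budget $n^\gamma$ gives $\Theta(n^{1-\gamma^2/(3\gamma-1)})$. For integer decisions, nondecreasing costs and a list of scenarios, curves of optimal order can be computed in polynomial time.

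**Key Words:** Robust optimization, nonlinear uncertainty, budget uncertainty, approximation guarantee, separable convex costs

## 1 Introduction

An uncertainty model is usually calibrated once and then used many times. A network operator, for instance, studies the delays of its links occasionally, but computes a new routing whenever demands change or a link fails. The costs stay the same while the feasible set moves.

Delage, Gianoli and Sansò (2015) study problems of the form

$$\min_{x\in\mathcal X}F(x),\qquad F(x):=\max_{\xi\in\mathcal U_\xi}\sum_{i=1}^n h_i(x_i,\xi),\tag{1}$$

where each $h_i$ is convex in $x_i$ but need not be concave in $\xi$. Their PRC formulation is

$$\min_{x\in\mathcal X}P(x),\qquad P(x):=\max_{\alpha\in\mathcal U_\alpha}\sum_{i=1}^n\alpha_if_i(x_i)+(1-\alpha_i)\hat f_i(x_i).\tag{2}$$

Here $\hat f_i:=h_i(\cdot,\hat\xi)$ is the nominal curve, and $f_i$ is a convex upper bound on $g_i:=\max_\xi h_i(\cdot,\xi)$. They recommend the budgeted set $\mathcal U_\alpha(\Gamma):=\{\alpha\in[0,1]^n\mid\sum_i\alpha_i\le\Gamma\}$, for which (2) is a compact convex program.

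Their Proposition 3.4 shows, under regularity conditions, that some $\mathcal U_\alpha$ makes (2) return an exact solution of (1). That set is built from the optimal solution, so it changes with $\mathcal X$. This leads to our question: *how good can a single PRC model be on every feasible set, and which budget should it use?*

For continuous nonnegative convex costs on bounded intervals, and with models and guarantees as in Definitions 3.1 and 3.2, our contribution has three parts.

1. We show that the best worst-case factor is $\Theta(\sqrt{n\log n})$, compared with $\Theta(n)$ for the curves $f_i=g_i$. The upper bound does not depend on the geometry of $\mathcal U_\xi$ or on the number of scenarios. The lower bound holds even if $\mathcal U_\alpha$ is tailored to the costs.
2. We determine the exponent of the best factor for every budget $\Gamma=n^\gamma$. It has minima at $\gamma=1/2$ and $\gamma=1$, and rises to $5/9$ between them.
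3. We give a polynomial-time construction for integer decisions, nondecreasing costs and explicitly listed scenarios. For general uncertainty sets, our upper bounds are existence results.

Section 2 reviews earlier work. Section 3 contains the results, Section 4 applies them to network congestion, and Section 5 concludes. The longer lower-bound proofs and the algorithm are in the appendices.

## 2 Related work

The budgeted set is due to Bertsimas and Sim (2004). Gorissen and den Hertog (2013) and Ben-Tal et al. (2015) derive counterparts of nonlinear robust constraints by exploiting particular forms of dependence on $\xi$.

Guarantees that hold for every feasible set have mainly been studied for linear costs. Goerigk and Hughes (2019) construct a representative scenario. Fairbrother et al. (2026), whose question is closest to ours, fit a budgeted set to $K$ linear scenarios. They give an exact method, and heuristics with guarantee $K$.

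For nonnegative linear costs on the nonnegative orthant, the theorem of John (1948) approximates $F$ within $\sqrt n$ by the square root of a separable quadratic. Goemans et al. (2009) and Balcan et al. (2012) use this idea for set functions. The argument relies on all sublevel sets of $F$ having the same shape, which fails when scenarios change the shape of the cost curves. For that setting we know of no general factor below the trivial $n$ that is independent of $K$. Our results show that the square-root rate survives, at an unavoidable extra cost of order $\sqrt{\log n}$.

Several of our tools have predecessors. The balanced pairs of Section 3.1 are a nonlinear analogue of the factorization of Lozanovskii (1969), and resemble the stable lotteries of Cheng et al. (2020). Jambulapati et al. (2024) use one system of weights per scale to sparsify non-homogeneous sums. Separating a few large terms from a uniform remainder also underlies the policies of Ben-Tal et al. (2020). Appendix C uses multiplicative weights (Arora et al. 2012).

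## 3 A PRC formulation for all feasible sets

An *instance* consists of a product $\mathcal B=I_1\times\dots\times I_n$ of compact intervals, a compact set $\mathcal U_\xi\subset\mathbb R^m$ containing $\hat\xi$, and continuous functions $h_i:I_i\times\mathcal U_\xi\to[0,\infty)$ that are convex in $x_i$. Throughout, $n\ge2$ and $\Gamma\in\{1,\dots,n\}$. We write $z^+:=\max(z,0)$, and $\mathrm{Top}_\Gamma(v)$ for the sum of the $\Gamma$ largest entries of $v\ge0$.

**Definition 3.1** *A model consists of a nonempty compact convex set $\mathcal U_\alpha\subseteq[0,1]^n$ and continuous convex curves $f_i\ge g_i$ that vanish wherever $g_i$ does. It is conservative if $P\ge F$ on $\mathcal B$.*

The vanishing condition is a normalization, which our lower bounds use. In a network it says that an idle link costs nothing.

**Definition 3.2** *A model has guarantee $(\rho,\varepsilon)$, with $\rho\ge1$, if for every nonempty compact convex $\mathcal X\subseteq\mathcal B$, every solution $x$ of (2) satisfies*

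$$F(x)\le\rho\min_{\mathcal X}F+\varepsilon .$$

*Let $\rho_n^*$ be the infimum of those $\rho$ for which every instance with $n$ terms has, for every $\varepsilon>0$, a model with guarantee $(\rho,\varepsilon)$. Define $\rho_n(\Gamma)$ in the same way, with $\mathcal U_\alpha=\mathcal U_\alpha(\Gamma)$ imposed.*

Our main result follows. It is proved in Section 3.3.

**Proposition 3.1** *The following hold.*

1. *$\rho_n^*=\Theta(\sqrt{n\ln n})$, and $\rho_n(\Gamma)$ has this order for $\Gamma=\lfloor\sqrt{n\ln n}\rfloor$ and for $\Gamma=n$.*
2. *If $\Gamma\le\sqrt{n\ln n}$, then $n/(4\Gamma)\le\rho_n(\Gamma)\le C\,(n/\Gamma)\ln(e\Gamma)$ for an absolute constant $C$.*
3. *For fixed $\gamma\in(1/2,1)$ and $\Gamma=\lfloor n^\gamma\rfloor$, we have $\rho_n(\Gamma)=\Theta\big(n^{1-\gamma^2/(3\gamma-1)}\big)$, with constants depending on $\gamma$.*

*The upper bounds are achieved by conservative models. The lower bounds hold for all models, even when $\mathcal X$ is restricted to line segments.*

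Table 1: Order of the best factor, ignoring logarithms.

| Budget $\Gamma$ | $1$ | $n^{1/4}$ | $n^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ | $n$ |
|---|---|---|---|---|---|---|
| $\rho_n(\Gamma)$ | $n$ | $n^{3/4}$ | $n^{1/2}$ | $n^{5/9}$ | $n^{11/20}$ | $n^{1/2}$ |

### 3.1 Descriptive power of redesigned curves

We design the curves so that the budgeted sum tracks a power of $F$ slightly or substantially above one. Any increasing transformation of $F$ has the same minimizers, and the extra growth lets us keep the curves convex. For $a\in(0,1]$, let

$$S_a:=\sum_{j=1}^\Gamma j^{-a},\qquad\Phi:=n\left(\frac1{a\Gamma}+\frac{S_a}{n}\right)^{1/(1+a)}.$$

**Proposition 3.2** *For every instance, every $\Gamma$ and every $a\in(0,1]$, there are continuous convex functions $u_i\ge0$, vanishing wherever $g_i$ does, such that, with $p:=1+a$,*

$$F(x)^p\le\mathrm{Top}_\Gamma\big(u_1(x_1),\dots,u_n(x_n)\big)\le(128\,\Phi)^pF(x)^p\qquad\forall x\in\mathcal B.\tag{3}$$

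For $\Gamma=n$ and $a=1$, this says that $F$ is within $O(\sqrt{n\ln n})$ of the square root of a separable convex function.

**Proof of Proposition 3.2:** In Steps 1 to 4 we assume that every $h_i$ is nondecreasing in $x_i$.

*Step 1: Balanced pairs.* Write $I_i=[l_i,r_i]$. Extend $h_i(\cdot,\xi)$ affinely to $[l_i-1,l_i]$, with value zero at $l_i-1$. The extension is continuous and nondecreasing. Let $\mathcal B':=\prod_i[l_i-1,r_i]$.

Given $t>0$ and $c\ge1$, call a point $\tau\in\mathcal B'$ and a finitely supported distribution $\pi$ on $\mathcal U_\xi$ a *$c$-balanced pair at level $t$* if

$$F(\tau)\le cnt,\qquad\text{and}\qquad\mathbb E_\pi h_i(z,\xi)\ge t\ \text{ whenever }z\in I_i,\ z>\tau_i.\tag{4}$$

We claim that such a pair exists with $c=1$. Let $C(\tau)$ be the convex hull of the vectors $(h_i(\tau_i,\xi))_i$ over those $\xi$ that attain $F(\tau)$. This correspondence has nonempty compact convex values and a closed graph. Let $H$ bound all the $h_i$. By Kakutani's theorem, the correspondence

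$$(\tau,v)\mapsto\{\mathrm{proj}_{\mathcal B'}(\tau+t\mathbf 1-v)\}\times C(\tau)$$

on $\mathcal B'\times[0,H]^n$ has a fixed point. At this point, $v_i=\mathbb E_\pi h_i(\tau_i,\xi)$ for some finitely supported $\pi$, and $\sum_iv_i=F(\tau)$.

If $v_i>t$, then $\tau_i=l_i-1$ and hence $v_i=0$, a contradiction. Thus $F(\tau)\le nt$. If $v_i<t$, then $\tau_i=r_i$. Therefore $z>\tau_i$ implies $v_i=t$, and monotonicity gives (4).

*Step 2: The curves.* We keep $c$ general for later use. For each $t\in\{2^j\mid j\in\mathbb Z\}$, fix a $c$-balanced pair $(\tau^t,\pi^t)$. For $z\in I_i$, define

$$b_i^t(z):=\big(\mathbb E_{\pi^t}h_i(z,\xi)-t/2\big)^+,\qquad e_i^t(z):=\max_\xi\big(h_i(z,\xi)-h_i(\tau_i^t,\xi)\big)^+,$$

$$u_i(z):=\sup_t\ t^a\Big(b_i^t(z)+\frac\Gamma n\,e_i^t(z)\Big).$$

The functions $b_i^t$ and $e_i^t$ are continuous, convex and at most $g_i$. Hence $u_i$ is convex and vanishes wherever $g_i$ does.

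Fix $x\in\mathcal B$. Write $F:=F(x)$, $Q:=\mathrm{Top}_\Gamma(u(x))$ and $J_t:=\{i\mid x_i>\tau_i^t\}$. From (4) and the definitions,

$$t|J_t|\le\sum_i\mathbb E_{\pi^t}h_i(x_i,\xi)\le F,\qquad\sum_ie_i^t(x_i)\ge F-cnt.\tag{5}$$

Moreover, $e_i^t(x_i)\le F$, and $e_i^t(x_i)=0$ for $i\notin J_t$. So all terms in the supremum vanish when $t\ge2\max_{\mathcal B}F$. They also tend uniformly to zero as $t\to0$, which makes $u_i$ continuous. If $F=0$ then $Q=0$, so we assume $F>0$.

*Step 3: Lower estimate.* Choose $t$ with $F/4<cnt\le F/2$. If $|J_t|\ge\Gamma$, then $u_i(x_i)\ge t^p/2$ for every $i\in J_t$, by (4). If $|J_t|<\Gamma$, then (5) gives

$$Q\ge\sum_{i\in J_t}u_i(x_i)\ge t^a\,\frac\Gamma n\,\frac F2\ge\Gamma t^p.$$

In both cases,

$$Q\ge\frac\Gamma2\Big(\frac F{4cn}\Big)^p.\tag{6}$$

*Step 4: Upper estimate.* By (5), $\sum_ib_i^t(x_i)$ is at most $F$, and it is zero for $t\ge2F$. Since $1-2^{-a}\ge a/2$,

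$$\sum_i\sup_tt^ab_i^t(x_i)\le F\sum_{t<2F}t^a\le\frac4aF^p.$$

Let $\psi_i$ be the largest $t$ with $i\in J_t$, or zero if there is none. By (5), at most $\sum_{t'\ge t}F/t'=2F/t$ indices have $\psi_i\ge t$. The $j$-th largest $\psi_i$ is therefore at most $2F/j$. Since $\sup_tt^ae_i^t(x_i)\le\psi_i^aF$, we obtain

$$Q\le\Big(\frac4a+\frac{2\Gamma S_a}n\Big)F^p.\tag{7}$$

The coefficients of $F^p$ in (7) and (6) have ratio

$$(4cn)^p\Big(\frac8{a\Gamma}+\frac{4S_a}n\Big)\le(32c\,\Phi)^p.\tag{8}$$

Rescaling the $u_i$ proves (3) for nondecreasing costs, with $32c$ in place of $128$.

*Step 5: General convex costs.* Let $h_i^\uparrow(z,\xi):=\min_{z'\in I_i,\,z'\ge z}h_i(z',\xi)$ and $h_i^\downarrow:=h_i-h_i^\uparrow$. Both are continuous, nonnegative and convex in $z$. The first is nondecreasing and the second is nonincreasing.

Apply Steps 1 to 4, with $c=1$, to these $2n$ terms in the variables $x_i$ and $-x_i$. Set $u_i:=u_i^\uparrow+u_i^\downarrow$. Then $\mathrm{Top}_\Gamma(u)$ lies between one and two times the sum of the $\Gamma$ largest of the $2n$ curve values. The ratio in (8) becomes at most

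$$2(8n)^p\Big(\frac8{a\Gamma}+\frac{2S_a}n\Big)\le(128\,\Phi)^p.\qquad\square$$

**Corollary 3.1** *For every instance, $\Gamma$, $a\in(0,1]$ and $\varepsilon>0$, there is a conservative model with set $\mathcal U_\alpha(\Gamma)$ and guarantee $(128\,\Phi,\varepsilon)$.*

**Proof of Corollary 3.1:** Take $f_i:=\hat f_i+ng_i+Mu_i$ with $M>0$. These curves satisfy Definition 3.1, and $P(x)\ge n\max_ig_i(x_i)\ge F(x)$. With $Q:=\mathrm{Top}_\Gamma(u)$ and $E:=(n^2+1)\max_{\mathcal B}F$, we have $MQ\le P\le MQ+E$. If $P(x)\le P(y)$, then (3) gives

$$F(x)\le128\,\Phi\,F(y)+(E/M)^{1/p}.$$

It remains to take $M$ large. $\square$

The term $\varepsilon$ comes only from the parts of $P$ other than $MQ$. Minimizing $Q$ directly gives a purely multiplicative guarantee on every compact feasible set, convex or not.

### 3.2 Limits of the PRC formulation

In all our lower-bound instances, the intervals have the form $[0,\Lambda]$, the nominal cost is zero, and the costs are nondecreasing with $h_i(0,\xi)=0$. Variables not mentioned in a construction have zero cost and are set to zero.

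For such instances, $f_i(0)=0$ and $f_i$ is nondecreasing. Also $P(x)=N(f(x))$, where $N(v):=\max_{\alpha\in\mathcal U_\alpha}\alpha^Tv$ is monotone and positively homogeneous. The next lemma turns a wrongly ranked pair of points into a bad convex feasible set.

**Lemma 3.1** *In such an instance, suppose that a model has guarantee $(\rho,\varepsilon)$. If $x,2y\in\mathcal B$ and $P(x)\le P(y)$, then $F(x/2)\le\rho F(2y)+\varepsilon$.*

**Proof of Lemma 3.1:** Let $\mathcal X$ consist of the points $z_s:=(1-s)x+2sy$ for $s\in[0,1]$. If $s\ge1/2$, then $z_s\ge y$, so $P(z_s)\ge P(z_0)$. Some minimizer of $P$ on $\mathcal X$ therefore has $s\le1/2$, and it dominates $x/2$. Since $2y\in\mathcal X$, the claim follows. $\square$

We first show that redesigning the curves is necessary. With $f_i=g_i$ and $\Gamma=n$ we have $F\le P\le nF$, and no choice of $\mathcal U_\alpha$ improves the order of this factor.

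**Proposition 3.3** *There is an instance in which every model with $f_i=g_i$ and guarantee $(\rho,\varepsilon)$ satisfies $\rho\ge(\lfloor n/2\rfloor-2\varepsilon)/8$.*

**Proof of Proposition 3.3:** Take $\Lambda=16$ and disjoint index sets $A,A'$ of size $k:=\lfloor n/2\rfloor$. The non-nominal scenarios have total costs

$$\sum_{i\in A}x_i,\qquad x_j\ \ (j\in A'),\qquad k\sum_{i\in A'}(x_i-2)^+,\qquad k(x_j-2)^+\ \ (j\in A).$$

All indices in $A\cup A'$ have the same curve $g_i$. If $N(\mathbf 1_A)\le N(\mathbf 1_{A'})$, apply Lemma 3.1 to $x=\mathbf 1_A$ and $y=\mathbf 1_{A'}$, which gives $k/2\le2\rho+\varepsilon$. Otherwise apply it to $x=8\cdot\mathbf 1_{A'}$ and $y=8\cdot\mathbf 1_A$, which gives $2k^2\le16k\rho+\varepsilon$. $\square$

The next result, proved in Appendix A, covers arbitrary curves and arbitrary sets $\mathcal U_\alpha$.

**Proposition 3.4** *There is an absolute constant $c_0>0$ such that, for every $n$, some instance admits no model with guarantee $(\rho,1/n)$ and $\rho<c_0\sqrt{n\ln n}$.*

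### 3.3 Choosing the budget

Intermediate budgets face a further obstruction. Suppose that $P$ grows like $F^p$. If all terms can deviate together, a sum of only $\Gamma$ of them overlooks most of the cost, which calls for a small $p$. If $\Gamma$ deviations are mutually exclusive, the model nevertheless adds them up, which calls for a large $p$. Appendix B turns this conflict into a proof, without assuming that $P$ follows a power law.

**Proposition 3.5** *Let $\sqrt n\le\Gamma\le n/2$ and $\gamma:=\ln\Gamma/\ln n$. There is an instance with costs linear in $x$ in which every model with set $\mathcal U_\alpha(\Gamma)$ and guarantee $(\rho,1)$ satisfies*

$$\rho>\tfrac1{42}\,n^{1-\gamma^2/(3\gamma-1)}.$$

**Proof of Proposition 3.1:** The upper bounds follow from Corollary 3.1 with three choices of $a$.

For $\Gamma=n$, take $a=1$. Then $\Phi\le\sqrt{n(2+\ln n)}$.

For $\Gamma\le\sqrt{n\ln n}$, take $a=1/\ln(e\Gamma)$. The quantity $\beta:=1/(a\Gamma)+S_a/n$ is at least $1/\Gamma$, so $\beta^{1/(1+a)}\le\beta\Gamma^a\le e\beta$. Since $S_a\le\Gamma$ and $\Gamma^2\le2n\ln(e\Gamma)$,

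$$\Phi\le e\Big(\frac n\Gamma\ln(e\Gamma)+\Gamma\Big)\le3e\,\frac n\Gamma\ln(e\Gamma).$$

At $\Gamma=\lfloor\sqrt{n\ln n}\rfloor$, this is $O(\sqrt{n\ln n})$.

For $\Gamma=\lfloor n^\gamma\rfloor$, take $a=2-1/\gamma$. Then $\Gamma^{2-a}\le n$, so

$$S_a\le\frac{\Gamma^{1-a}}{1-a}\le\frac n{(1-a)\Gamma}.$$

Hence $\Phi=O(n\Gamma^{-\gamma/(3\gamma-1)})$, as required.

The lower bounds in parts 1 and 3 are Propositions 3.4 and 3.5, since rounding $n^\gamma$ changes the latter bound by only a constant factor. For part 2, use one non-nominal scenario with cost $\sum_ix_i$. Let $x=\mathbf 1$, and let $y$ be the indicator vector of $\Gamma$ indices with the largest values $f_i(1)$. Then $P(x)=P(y)$, and Lemma 3.1 gives $n/2\le2\Gamma\rho+\varepsilon$. $\square$

### 3.4 Computational complexity of the construction

The curves of Proposition 3.2 cannot always be computed efficiently from an implicit description of the scenarios. Given a graph, take $\mathcal U_\xi=[0,1]^n$ and $h_i(x_i,\xi)=x_i(\xi_i-\sum_{j\sim i}\xi_j)^+$. The positive terms always form an independent set, so $F(\mathbf 1)$ is the independence number. Approximating it within $n^{1-\delta}$ is NP-hard for every $\delta>0$ (Zuckerman 2007), whereas (3) with $\Gamma=n$ and $a=1$ approximates it within $O(\sqrt{n\ln n})$.

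With listed scenarios the situation is better, as we prove in Appendix C.

**Proposition 3.6** *Suppose that $x_i\in\{0,\dots,r_i\}$ and that $\mathcal U_\xi$ is a list of $K$ scenarios. Suppose that the costs are convex, nondecreasing, nonnegative, integer valued and given by an evaluation oracle. Let $V:=F(r)$. In time polynomial in $n$, $K$, $\log(2+\max_ir_i)$ and $\log(2+V)$, one can construct convex curves $u_i$, evaluable within the same time bound, with the following property. On every feasible set, each minimizer of $\sum_iu_i(x_i)$ solves (1) within a factor $288\sqrt{n(2+\ln n)}$.*

## 4 An application to network congestion

Up to a common normalizing factor, Delage et al. (2015) model the congestion of a link with load $z$ by

$$h(z,a,b)=\frac{(1+z)^{1+a}-1}{c-z-b}.$$

Assume that $a\ge0$, and that loads lie in a compact interval $[0,\bar z]$ with $\bar z<c-b$ in every scenario. Then $h$ is continuous, nonnegative and convex in $z$. For any compact joint uncertainty set on the parameters of the $n$ links, Corollary 3.1 provides link curves with an $O(\sqrt{n\ln n})$ guarantee. These curves do not depend on the demands or the topology. They remain valid after any change of traffic or failure of links that leaves the problem feasible.

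Separable convex functions can be minimized over the integer points of a bounded totally unimodular system in polynomial time, given an evaluation oracle (Hochbaum and Shanthikumar 1990). Under the assumptions of Proposition 3.6, we therefore obtain a polynomial-time $O(\sqrt{n\ln n})$-approximation for robust single-commodity integer flows. The factor does not depend on $K$ or on the capacities.

Our lower bounds use line segments, and we do not claim that they persist on flow polytopes.

## 5 Conclusion

For nonnegative convex costs, a single PRC model can serve every feasible set within a factor of order $\sqrt{n\log n}$, and this order is optimal among the models of Definition 3.1. The gain over the trivial factor $n$ requires new upper curves. Once these are available, the budgeted set is as good as any other in the worst case, although the budget must be chosen with care.

Three questions remain open. Part 2 of Proposition 3.1 leaves a logarithmic gap for small budgets. Redesigning the nominal curves as well might reduce the factor $\sqrt{\log n}$. Finally, a fixed network with varying demands may admit better guarantees than arbitrary feasible sets do.

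## Appendix A Proof of Proposition 3.4

Since $\rho\ge1$, we may assume that $n$ is large.

*Step 1: The instance.* Let $L:=\lfloor(\log_2n)/15\rfloor$, and let $w$ be the largest multiple of $64^L$ with $2Lw^2\le n$. As $64^L\le n^{0.4}$, we have $w\ge\frac12\sqrt{n/(2L)}$. Write $[L]:=\{1,\dots,L\}$. Fix an integer $D$ with $8^D\ge Lw\,64^L$, and take $\Lambda=2\cdot8^{D+L}$.

Form disjoint groups $G_j$, for $|j|<L$, of $w^2$ variables each. Arrange $G_j$ as a grid whose rows have length $64^jw$ and whose columns have length $64^{-j}w$. Define

$$\kappa_r(z):=8^r(z-8^r/4)^+.$$

Besides the zero nominal scenario, there are two kinds of scenarios.

- A *low scenario* selects $r\in[L]$ and one row in each group. Each variable in a selected row costs $\kappa_r(x_i)$ divided by the length of that row.
- A *high scenario* selects $s\in[L]$ and one column in each group. Each variable in a selected column costs $\kappa_{D+s}(x_i)$ divided by the length of that column.

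*Step 2: Cheap points.* Let $\ell\in[L]$. A *low probe of index $\ell$* takes the value $8^r$ on one column of $G_{r-\ell}$, for each $r\in[L]$, and is zero elsewhere. A *high probe of index $\ell$* takes the value $8^{D+s}$ on one row of $G_{\ell-s}$, for each $s\in[L]$, and is zero elsewhere. We claim that

$$F(2y)\le\frac{16}7\cdot\frac{64^\ell}w\ \text{ for low probes},\qquad F(2y)\le\frac{16}7\cdot\frac{64^{D+\ell}}w\ \text{ for high probes}.\tag{9}$$

A row and a column of the same group meet exactly once, and $\kappa_r(2\cdot8^{r'})=0$ for $r'<r$. A low scenario with parameter $r$ therefore charges a doubled low probe at most

$$\sum_{r'\ge r}\frac{2\cdot8^{r+r'}}{64^{r'-\ell}\,w}\le\frac{16}7\cdot\frac{64^\ell}w.$$

The same calculation applies to high scenarios and high probes. High scenarios charge nothing to doubled low probes, because $D\ge L$. A low scenario charges a doubled high probe at most $4L\cdot8^{2L+D}\le4\cdot64^D/w$. This proves (9).

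*Step 3: Comparing the two scales.* Consider a model with guarantee $(\rho,1/n)$. Every probe $y$ has $F(y/2)\ge16/n$. Applying Lemma 3.1 to the pair $(y,0)$ shows that $P(y)>0$.

Let $T_{\rm lo}(\ell)$ and $T_{\rm hi}(\ell)$ be the largest values of $P$ on the low and high probes of index $\ell$. Set $\theta(\ell):=T_{\rm lo}(\ell)/T_{\rm hi}(\ell)$.

Consider the $L^2w^2$ triples $(r,s,i)$ with $r,s\in[L]$ and $i\in G_{r-s}$. At least half of them have $\theta(r)\ge\theta(s)$. Each of those satisfies at least one of

$$\text{(I)}\quad f_i(8^r)\le\theta(r)f_i(8^{D+s}),\qquad\qquad\text{(II)}\quad\theta(s)f_i(8^{D+s})\le f_i(8^r).$$

Hence one of the two inequalities holds for at least a quarter of all triples.

*Step 4: An expensive point that the model accepts.* Suppose first that (I) does. Then, for some $r$, it holds for at least a quarter of the pairs $(s,i)$. In each group $G_{r-s}$, choose a row containing the largest proportion of indices that satisfy (I). These $L$ proportions sum to at least $L/4$.

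Let $x$ equal $8^r$ on the indices of the chosen rows that satisfy (I), and zero elsewhere. The low scenario with parameter $r$ and these rows gives

$$F(x/2)\ge\kappa_r(8^r/2)\cdot L/4=64^rL/16.$$

The same rows define a high probe $y'$ of index $r$, and $f(x)\le\theta(r)f(y')$ coordinatewise. Consequently,

$$P(x)\le\theta(r)\,T_{\rm hi}(r)=T_{\rm lo}(r)=P(y)$$

for some low probe $y$ of index $r$. Lemma 3.1 and (9) yield

$$\frac{64^rL}{16}\le\rho\,\frac{16}7\cdot\frac{64^r}w+\frac1n,$$

and so $\rho\ge Lw/50$.

Suppose instead that (II) holds for a quarter of the triples. Fix a value $s$ for which it holds for a quarter of the pairs $(r,i)$, and choose the best column of each group $G_{r-s}$. Let $x$ equal $8^{D+s}$ on the indices of these columns that satisfy (II). Then $F(x/2)\ge64^{D+s}L/16$. The columns define a low probe of index $s$, so $P(x)\le T_{\rm lo}(s)/\theta(s)=T_{\rm hi}(s)$. Lemma 3.1 and (9) again give $\rho\ge Lw/50$.

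Finally, $Lw\ge\frac12\sqrt{nL/2}=\Omega(\sqrt{n\ln n})$. $\square$

## Appendix B Proof of Proposition 3.5

Let $p:=3-1/\gamma\in[1,2)$ and $\bar\rho:=n\Gamma^{-1/p}=n^{1-\gamma^2/(3\gamma-1)}$. Set

$$\sigma:=\bar\rho/6,\qquad R:=2\Gamma^{1/p},\qquad S:=\Gamma^{1-1/p},\qquad\nu:=\lceil\log_2(4n)\rceil.$$

Note that $S\ge1$ and $S^p=\Gamma^2/n$.

Take disjoint index sets $A,B_1,\dots,B_\Gamma$, with $|A|=\lfloor n/2\rfloor$ and $|B_b|=k:=\lfloor n/(2\Gamma)\rfloor$. Since $|A|\ge n/3$ and $k\ge n/(4\Gamma)$,

$$|A|\ge\sigma R,\qquad kS\ge\sigma,\qquad k/\Gamma\le1/(2S^p).$$

The non-nominal scenarios have costs $\sum_{i\in A}x_i$ and $\sum_{i\in B_b}x_i$ for $b=1,\dots,\Gamma$. Take $\Lambda=2RS^\nu$.

Suppose that a model with set $\mathcal U_\alpha(\Gamma)$ has guarantee $(\rho,1)$, where $\rho\le\bar\rho/42=\sigma/7$. Define the nondecreasing function

$$T(\lambda):=\max\{P(y)\mid y\in\mathcal B,\ F(y)\le\lambda\}.$$

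All arguments of $T$ below lie in $[1,\Lambda/2]$. We have

$$F(x)\ge\sigma\lambda\quad\Longrightarrow\quad P(x)>T(\lambda),\tag{10}$$

since otherwise Lemma 3.1 would give $\sigma\lambda/2\le2\rho\lambda+1\le3\rho\lambda$.

*Step 1: $T$ grows slowly.* For $i\in A$, the point with the single nonzero coordinate $x_i=\lambda$ shows that $f_i(\lambda)\le T(\lambda)$. The point $\lambda\mathbf 1_A$ has worst-case cost at least $\sigma R\lambda$. By (10),

$$T(R\lambda)<P(\lambda\mathbf 1_A)\le\Gamma\,T(\lambda)\le R^p\,T(\lambda).\tag{11}$$

*Step 2: $T$ grows quickly.* In each block $B_b$, select an index maximizing $f_i(S\lambda)$. The point equal to $S\lambda$ on these $\Gamma$ indices has worst-case cost $S\lambda$, so the selected values sum to at most $T(S\lambda)$. Hence some block $B_b$ has $f_i(S\lambda)\le T(S\lambda)/\Gamma$ for all its indices. The point $S\lambda\mathbf 1_{B_b}$ has worst-case cost $kS\lambda\ge\sigma\lambda$. By (10),

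$$T(\lambda)<\frac k\Gamma\,T(S\lambda)\le\frac{T(S\lambda)}{2S^p}.\tag{12}$$

*Step 3: Contradiction.* Let $j\ge0$ be the least integer with $R^j\ge S^\nu$, so that $R^j\le RS^\nu$. Iterating (12) and (11) gives

$$2^\nu S^{\nu p}\,T(1)<T(S^\nu)\le T(R^j)\le R^{jp}\,T(1)\le R^pS^{\nu p}\,T(1).$$

It follows that $T(1)>0$ and $2^\nu<R^p\le4\Gamma$. This contradicts $2^\nu\ge4n$. $\square$

## Appendix C Proof of Proposition 3.6

Set $h_i(-1,\xi):=0$. We compute a $9$-balanced pair at a given level $t$, with $\tau_i\in\{-1,\dots,r_i\}$.

Give every scenario weight one, and perform $W:=10n\lceil\log_2(2K)\rceil$ rounds. In round $s$, let $\pi_s$ be proportional to the weights. By binary search, find the largest $\tau_i^s\in\{-1,\dots,r_i\}$ with $\mathbb E_{\pi_s}h_i(\tau_i^s,\xi)\le2t$. Then multiply the weight of each scenario $\xi$ by $1+G_s(\xi)/(10n^2t)$, where

$$G_s(\xi):=\sum_i\min\{h_i(\tau_i^s,\xi),\,10nt\}\le10n^2t.$$

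Since $\mathbb E_{\pi_s}G_s\le2nt$, the total weight grows by a factor of at most $1+1/(5n)$ per round. Using $1+y\ge2^y$ on $[0,1]$, we get for every $\xi$

$$\frac{\ln2}{10n^2t}\sum_sG_s(\xi)\le\ln K+\frac W{5n}\le\frac{3W}{10n}.$$

The average of $G_s(\xi)$ over the rounds is therefore less than $4.5\,nt$.

Let $\tau_i$ be a median element of $\tau_i^1,\dots,\tau_i^W$, and let $\pi$ be the average of the $\pi_s$. At least half of the rounds have $\tau_i^s\ge\tau_i$, so

$$\sum_i\min\{h_i(\tau_i,\xi),\,10nt\}<9nt\qquad\forall\xi.$$

No term is truncated in this sum, and hence $F(\tau)\le9nt$. If $z>\tau_i$, then $z>\tau_i^s$ in at least half of the rounds. In each of those rounds $\mathbb E_{\pi_s}h_i(z,\xi)>2t$, so $\mathbb E_\pi h_i(z,\xi)\ge t$. This proves (4) with $c=9$.

Steps 2 to 4 of the proof of Proposition 3.2 apply unchanged on the integers. Take $\Gamma=n$ and $a=1$. Every positive value of $F$ lies in $[1,V]$, so Step 3 uses only levels $t\in[1/(36n),V]$. Omitting the other levels preserves both (6) and (7). There are $O(\log(n(2+V)))$ levels left, and all numbers involved are rationals of polynomial length. By (8), the resulting factor is $32\cdot9\cdot\Phi\le288\sqrt{n(2+\ln n)}$. $\square$
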